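\documentclass{llncs}
\usepackage{amsmath,amssymb}

\let\epsilon\varepsilon
\let\phi\varphi
\def\N{\mathbb N}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\C{\mathcal C}
\def\G{\mathcal G}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{On computability of multiclass learning with infinitely many labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
With infinitely many labels, a class of labelling functions is statistically learnable exactly when its DS dimension is finite. Which classes can be learned by an algorithm has been known only for finite label sets. We settle the case of countably many labels. A class is learnable by a total computable predictor, with or without noise, if and only if a computable version of its DS dimension is finite. For predictors that need halt only on realizable samples, an enumerable version plays the same role. In particular, a single algorithm learns every enumerable class of finite DS dimension at the statistically optimal rate. We determine the sample complexity of computable predictors up to a constant factor in the realizable case, and up to logarithmic factors in the agnostic case.

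The necessity of our conditions comes from data compression. A predictor compresses the labellings it learns, whereas every pseudo-cube has a member that is not compressed.
\end{abstract}

\section{Introduction}\label{sec:intro}
Multiclass learning is the task of assigning to an object one of many possible labels, after seeing some labelled examples. Often the labels cannot be confined to a finite list. The label of a sound recording may be its transcript, and the label of a sentence may be its translation.

Formally, objects and labels are coded by natural numbers. Examples $(x,y)$ are drawn independently from an unknown distribution, and a predictor has to label new objects nearly as well as the best function in a known class $\C\subseteq\N^\N$. Brukhim et al.~\cite{bcdmy} proved that this is possible if and only if the dimension introduced by Daniely and Shalev-Shwartz~\cite{ds}, the \emph{DS dimension}, is finite. The optimal number of examples was recently found by Pabbaraju~\cite{pab}, building on \cite{hmms} and~\cite{cohen}. The predictors in these results are arbitrary functions.

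We ask which classes can be learned by a \emph{computable} predictor. Gourdeau, Lechner and Urner~\cite{glu} answered this question for finite label sets, in terms of a computable Natarajan dimension. They extended the answer to a whole family of dimensions, but showed that the DS dimension lies outside this family. Infinite label sets were left open. Two obstacles arise for them. Empirical risk minimisation, on which the finite case rests, may fail on a learnable class~\cite{ds}. The predictors that replace it inspect all labellings of the sample and the test object that the class allows, and an algorithm may be unable even to bound the labels that occur in them.

We show that the answer is given by a computable DS dimension if the predictor must halt on all samples, and by an enumerable DS dimension if it need halt only on samples consistent with the class. These dimensions also give the sample complexity. With noise, the computable Natarajan dimension contributes a second term, although by itself it does not decide learnability. None of our bounds depends on the number of labels.

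For necessity we use an idea of Ryabko~\cite{ryabko}. He turned a computable predictor into a compressor, which stores a training sample and the list of the predictor's errors, and then searched for a string that is not compressed. We carry this argument from binary strings to pseudo-cubes, the configurations that define the DS dimension. The result is an enumerable set of small labelled samples, which we call an envelope of the class. For sufficiency we show that an envelope is all that a predictor needs. The predictor enumerates the envelope until all small parts of its training sample have appeared. This stopping time is determined by a few examples, so leaving out any other example does not change it.

Computable learning of a fixed class was formalised by Agarwal et al.~\cite{agarwal}. For two labels it was characterised by Sterkenburg~\cite{sterk} and Delle Rose et al.~\cite{dkrs}; our computable dimension follows their definition by witnesses. Enumerable binary classes are studied in \cite{agarwal} and~\cite{kk}. Taking a time bound from the training sample goes back at least to Soloveichik~\cite{sol}. On the statistical side we use one-inclusion prediction~\cite{hlw,ds} and arguments from \cite{acsz,cohen,dmy,hmms,pab}. These are credited where they occur and are proved in the form we need.

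\section{Preliminaries}\label{sec:pre}
An \emph{example} is a pair $(x,y)\in\N^2$ of an object and a label, and a \emph{sample} is a finite sequence of examples. A \emph{pattern} is a finite set of examples with distinct objects. These objects form its \emph{domain}, and $V(x)$ denotes the label of $x$ in the pattern $V$. A $k$-pattern has $k$ examples. A \emph{class} is a nonempty set $\C\subseteq\N^\N$. A pattern is \emph{realizable} (in $\C$) if it lies in the graph of some $h\in\C$. A sample is realizable if the set of its terms is, and a distribution $P$ on $\N^2$ is realizable if all finite subsets of its support are. We write $\err_P(g):=P\{(x,y):g(x)\ne y\}$.

``Enumerable'' means recursively enumerable. A class is \emph{enumerable} if some algorithm lists programs for exactly its members. All finite objects are ordered in some computable way, and ties are broken in this order.

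A \emph{pseudo-cube} of dimension $k$ is a nonempty finite set $B$ of $k$-patterns with a common domain, such that for every $V\in B$ and every object $x$ in the domain some member of $B$ differs from $V$ at $x$ and nowhere else. A \emph{cube} is the special case obtained by allowing two labels at each object and taking all $2^k$ combinations.

Take the members of a pseudo-cube that agree with a given member on a set $I$ of objects, and delete $I$ from the domain. The result, called a \emph{slice}, is a pseudo-cube of dimension $k-|I|$. Each object receives at least two labels, so by induction a pseudo-cube of dimension $k$ has at least $2^k$ members.

The \emph{DS dimension} $d(\C)$ is the least $d\ge0$ such that every pseudo-cube of dimension $d+1$ has a member that is not realizable. Here and below the least element of the empty set is $\infty$. We use three effective variants.
\begin{itemize}
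\item The \emph{computable DS dimension} $d_c(\C)$ is the least $d$ for which some algorithm, called a \emph{witness}, finds a non-realizable member in any given pseudo-cube of dimension $d+1$.
\item The \emph{computable Natarajan dimension} $\nu_c(\C)$ of \cite{glu} is defined in the same way with cubes in place of pseudo-cubes. Thus $\nu_c(\C)\le d_c(\C)$.
\item An \emph{envelope of order $k$} is a set of $k$-patterns that contains all realizable $k$-patterns and includes no pseudo-cube. The \emph{enumerable DS dimension} $d_e(\C)$ is the least $d$ for which $\C$ has an enumerable envelope of order $d+1$.
\end{itemize}
Both $d_c(\C)$ and $d_e(\C)$ are at least $d(\C)$. The realizable patterns of an enumerable class are enumerable, so for such a class $d_e(\C)=d(\C)$.

A \emph{computable predictor} for $\C$ is a partial recursive function $\phi(S,x)$ that is defined for every realizable sample $S$ and every object $x$. It is \emph{total} if it is defined for all $S$ and $x$. We write $\phi_S$ for $\phi(S,\cdot)$. Total predictors are the improper learners of \cite{dkrs,glu}.

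\section{Main results}\label{sec:main}
Throughout, $\epsilon\in(0,1/16]$ and $\delta\in(0,1/8]$ are rational, and all constants in asymptotic notation are absolute. The \emph{sample complexity} $N(\phi,\C,\epsilon,\delta)$ is the least $m_0\ge1$ such that
$$
P^m\{S:\err_P(\phi_S)>\epsilon\}\le\delta
$$
for all $m\ge m_0$ and all realizable $P$. For total $\phi$, the \emph{agnostic sample complexity} $N^a(\phi,\C,\epsilon,\delta)$ is defined likewise, except that $P$ is arbitrary and the error is replaced by the \emph{excess error} $\err_P(\phi_S)-\inf_{h\in\C}\err_P(h)$. We say that $\phi$ \emph{learns} $\C$, or \emph{learns it agnostically}, if the corresponding quantity is finite for all $\epsilon$ and $\delta$. Note that $N\le N^a$.

The statistical theory supplies the following statement about finite sets of patterns. It is due to Pabbaraju~\cite{pab}, and the spanning property behind it is due to Hanneke, Meng, Moran and Shaeiri~\cite{hmms}.

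\begin{proposition}\label{pr:finite}
Let $W$ be a finite set of patterns with domain $Z$, and suppose that no pseudo-cube of dimension $d+1$ consists of subsets of members of $W$. Then there is a rule that guesses $V(x)$ from $x$ and the other labels of $V$, and that for each $V\in W$ is wrong on at most $d$ objects $x\in Z$.
\end{proposition}
\begin{proof}
We may assume $|Z|>d$. For a pattern $U$, let $1_U:W\to\R$ be the indicator of the members that include $U$. An \emph{$x$-line} of a set of patterns with a common domain is a maximal subset whose members agree off $x$. Lines for different $x$ are counted as different.

Let $W_I$ be the set of restrictions of members of $W$ to a set $I$ of $d+1$ objects. If a nonzero real function on $W_I$ summed to zero on every line, its support would be a pseudo-cube. Hence the indicators of lines span $\R^{W_I}$. So each $1_U$ with $|U|=d+1$ is a linear combination of indicators of $d$-patterns on objects of $U$. Multiplying by the indicator of further examples, we can express the indicator of any pattern of size $j>d$ through those of size $j-1$. Therefore the indicators of $d$-patterns span $\R^W$.

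Choose a basis among them. Each basis function ignores $|Z|-d$ objects. Those that ignore $x$ are linearly independent and constant on $x$-lines, so there are at most as many of them as there are $x$-lines. Summing over $x$, we find that $W$ has at least $(|Z|-d)|W|$ lines.

The same count applies to every subset of $W$. By Hall's theorem we can assign to each $V\in W$ some $|Z|-d$ lines through it, with no line assigned twice. The data given to the rule specify a line, and the rule answers according to the pattern to which this line is assigned, if there is one.
\qed
\end{proof}

The main result describes what can be achieved by algorithms.

\begin{theorem}\label{th:main}
Let $\C\subseteq\N^\N$ be any class.
\begin{enumerate}
\item Some computable predictor learns $\C$ if and only if $d_e(\C)<\infty$.
\item Some total computable predictor learns $\C$ if and only if $d_c(\C)<\infty$.
\end{enumerate}
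In either case, if the corresponding dimension $d$ is finite, then one predictor of that kind satisfies
$$
N(\phi,\C,\epsilon,\delta)=O\Big(\frac{d+\ln(1/\delta)}{\epsilon}\Big)
$$
for all $\epsilon,\delta$. If $d\ge2$, every predictor of that kind needs $\Omega\big((d+\ln(1/\delta))/\epsilon\big)$ examples.
\end{theorem}

\begin{corollary}\label{cor:univ}
There is one algorithm which, given a program enumerating a class $\C$ of finite DS dimension, learns $\C$ from $O\big((d(\C)+\ln(1/\delta))/\epsilon\big)$ examples. It is not given $d(\C)$, $\epsilon$ or $\delta$.
\end{corollary}

With two labels, an enumerable class of finite dimension is learned by returning its first function that fits the sample. With infinitely many labels there are enumerable classes of finite DS dimension on which every predictor that returns members of the class fails~\cite{ds}.

\begin{theorem}\label{th:agn}
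Some total computable predictor learns $\C$ agnostically if and only if $d:=d_c(\C)$ is finite. In that case, with $\nu:=\nu_c(\C)$, there is such a predictor whose excess error on $m\ge2$ examples is, with probability at least $1-\delta$,
\begin{equation}\label{eq:agn}
O\left(\frac{(d+1)\ln^2m}{m}+\sqrt{\frac{(\nu+1)\ln^3m+\ln(1/\delta)}{m}}\right).
\end{equation}
If $d\ge2$, every total computable predictor has
$N^a(\phi,\C,\epsilon,\delta)=\Omega(d/\epsilon+\nu/\epsilon^2)$.
\end{theorem}

Thus for $d\ge2$, $\nu\ge1$ and fixed $\delta$, the best agnostic sample complexity of a computable predictor is $d/\epsilon+\nu/\epsilon^2$ up to logarithmic factors.

The proofs are preceded by five lemmas, of which the first two concern data compression. The labels in a pseudo-cube may be arbitrarily long, so we measure a description by the number of examples in it. A \emph{decompressor} is any partial map $\rho$ from patterns to patterns. It \emph{compresses} an $n$-pattern $V$ if $V=\rho(U)$ for some $U\subseteq V$ with $|U|\le n/8$.

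\begin{lemma}\label{lem:comp}
A decompressor compresses fewer than half of the members of any pseudo-cube $B$ of dimension $n\ge4$.
\end{lemma}
\begin{proof}
For a set $I$ of objects, each slice obtained by fixing the labels on $I$ has at least $2^{n-|I|}$ members. So the members of $B$ have at most $2^{|I|-n}|B|$ different restrictions to $I$. The binary entropy of $1/8$ is less than $0.55$, so there are at most $2^{0.55n}$ sets $I$ with $|I|\le n/8$. The number of possible descriptions $U$ is therefore at most $2^{(0.55+0.125-1)n}|B|<|B|/2$.
\qed
\end{proof}

The next lemma uses the compressor of~\cite{ryabko}.

\begin{lemma}\label{lem:env}
Let $\phi(S,x)$ be partial recursive, $m\ge1$ and $n:=\max(4,\lceil1024\epsilon m\rceil)$. There is an enumerable set $F(\phi,m,\epsilon)$ of $(n+1)$-patterns that includes no pseudo-cube and has the following properties. If $\phi$ is total, it is decidable, uniformly in $m$. If $\phi$ is a predictor for $\C$ and $N(\phi,\C,\epsilon,\delta)\le m$, it is an envelope of $\C$.
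\end{lemma}
\begin{proof}
Write an $(n+1)$-pattern as $V=\{(x_0,y_0),\dots,(x_n,y_n)\}$ with $x_0<\dots<x_n$. Let $\pi$ be the distribution on $\{0,\dots,n\}$ with $\pi(i)=16\epsilon/n$ for $i\ge1$ and the remaining mass at $0$. A sequence of indices $\iota\in\{0,\dots,n\}^m$ selects a sample $V_\iota$ from $V$. Call $\iota$ \emph{good} for $V$ if $\phi(V_\iota,x_i)\ne y_i$ for at most $n/16$ indices $i\ge1$.

Put $V$ into $F=F(\phi,m,\epsilon)$ if all the values $\phi(V_\iota,x_i)$ are defined and a sequence drawn from $\pi^m$ is good for $V$ with probability at least $3/4$. This set is enumerable, and decidable for total $\phi$. Under the distribution that $\pi$ induces on $V$, error at most $\epsilon$ allows at most $n/16$ mistakes among $x_1,\dots,x_n$. Hence $N(\phi,\C,\epsilon,\delta)\le m$ implies that all realizable $(n+1)$-patterns are in $F$.

Suppose that $F$ includes a pseudo-cube. Fix a label $y_0$ that occurs in it at $x_0$, and let $B$ be the set of its members containing $(x_0,y_0)$. Call $\iota$ \emph{sparse} if it has at most $n/16$ nonzero terms. The expected number of nonzero terms is $16\epsilon m\le n/64$, so $\iota$ is sparse with probability at least $3/4$. For each $V\in B$ it is thus both sparse and good with probability at least $1/2$. By averaging, some sparse $\iota$ is good for at least half of $B$. Fix it.

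Define a decompressor for the slice obtained from $B$ by deleting $x_0$. Given $U$, it forms the sample that $\iota$ selects from $U\cup\{(x_0,y_0)\}$. It then labels those of $x_1,\dots,x_n$ that are missing from $U$ by running $\phi$ on this sample. If $\iota$ is good for $V$, let $U$ consist of the examples of nonzero index that occur in $V_\iota$ or on which $\phi(V_\iota,\cdot)$ errs. Then $|U|\le n/8$, and the decompressor returns $V\setminus\{(x_0,y_0)\}$. So at least half of a pseudo-cube of dimension $n$ is compressed, contrary to Lemma~\ref{lem:comp}.
\qed
\end{proof}

\begin{lemma}\label{lem:wit}
If $\C$ has a decidable envelope of order $k$, then $d_c(\C)\le k-1$. If $d_c(\C)=d<\infty$, then $\C$ has a decidable envelope of order $d+2$.
\end{lemma}
\begin{proof}
For the first statement, the witness returns the first member of the given pseudo-cube that is outside the envelope.

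For the second, let the \emph{height} of a pattern be the largest object or label in it. Let $F$ consist of the $(d+2)$-patterns $V$ with the following property: on no pseudo-cube of dimension $d+1$ whose members have height at most that of $V$ does the witness return a subset of $V$. There are finitely many such pseudo-cubes, so $F$ is decidable. It contains every realizable $(d+2)$-pattern.

Suppose that $B\subseteq F$ is a pseudo-cube. Among all examples in members of $B$ choose one, $(x,y)$, with the largest label. All members containing $(x,y)$ have the same height $H$. Deleting $(x,y)$ from them gives a pseudo-cube of dimension $d+1$ with heights at most $H$. If $U$ is the answer of the witness on it, then $U\cup\{(x,y)\}$ is in $B$ but not in $F$, a contradiction.
\qed
\end{proof}

We now go from envelopes to predictors. Given a set $F$ of $k$-patterns, call a pattern \emph{admissible} if all its $k$-element subsets are in $F$. Subsets of admissible patterns are admissible. If $F$ is an envelope, all realizable patterns are admissible.

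\begin{lemma}\label{lem:loo}
From $k\ge1$ and a program enumerating a set $F$ of $k$-patterns one can construct a partial recursive function $\psi(U,x)$ with the following properties.
\begin{enumerate}
\item For admissible $U$, the function $\psi(U,\cdot)$ is total and agrees with $U$.
\item If $F$ includes no pseudo-cube, then every admissible $V$ has at most $2k-1$ examples $(x,y)$ with $\psi(V\setminus\{(x,y)\},x)\ne y$.
\end{enumerate}
From a program deciding $F$ one can construct a total such $\psi$.
\end{lemma}
\begin{proof}
Let $F_t$ be the finite part of $F$ enumerated in $t$ steps. For admissible $U$, let $\tau(U)$ be the least $t$ such that all $k$-element subsets of $U$ are in $F_t$. For a finite set $Z$ of at least $k$ objects, let $W(Z,t)$ be the set of patterns with domain $Z$ all of whose $k$-element subsets are in $F_t$. All labels of these patterns occur in $F_t$, so $W(Z,t)$ is finite and can be computed. Consider the guessing rules for $W(Z,t)$, in the sense of Proposition~\ref{pr:finite}, that use only these labels. Let $R(Z,t)$ be the first one that minimises the largest number of errors on a member.

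If $x$ is in the domain of $U$, put $\psi(U,x):=U(x)$. Otherwise, if $|U|\ge k$, compute $\tau(U)$ and let $Z$ be the domain of $U$ together with $x$. If $U$ extends to a member of $W(Z,\tau(U))$, output the guess of $R(Z,\tau(U))$. In the remaining cases output $0$. When $F$ is decidable we first test whether $U$ is an admissible pattern, and output $0$ if it is not. Only the second property needs proof.

It is trivial for $|V|\le k$. Otherwise let $Q$ be the $k$-element subset of $V$ that is enumerated last, and let $Z$ be the domain of $V$. For every $(x,y)\in V\setminus Q$ the pattern $V\setminus\{(x,y)\}$ still includes $Q$, and so
$$
\tau(V\setminus\{(x,y)\})=\tau(V).
$$
All these examples are therefore guessed by one and the same rule $R(Z,\tau(V))$. The set $W(Z,\tau(V))$ contains $V$. It satisfies the hypothesis of Proposition~\ref{pr:finite} with $d=k-1$, since the $k$-element subsets of its members are in $F$. So there are at most $k-1$ errors outside $Q$, and at most $k$ in $Q$.
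\qed
\end{proof}

It matters here that we wait only for subsets of size $k$. The time at which the whole sample is first seen to be realizable can change whichever example is left out.

The following inequality will be used twice. A variable $\xi\in\{0,1\}$ with mean $r$ satisfies
\begin{equation}\label{eq:mgf}
\E\,2^{\xi}\le e^{r},\qquad \E\,2^{-\xi}\le e^{-r/2}.
\end{equation}
If $\xi_t\in\{0,1\}$ is a finite adapted sequence with conditional means $r_t$ given the past, then $\E\big[2^{-\sum\xi_t}e^{\sum r_t/2}\big]\le1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\E\,e^{\sum r_t/4}\le\big(\E\,2^{\sum\xi_t}\big)^{1/2}.
\end{equation}
The next lemma is the argument of Aden-Ali et al.~\cite{acsz}.

\begin{lemma}\label{lem:pac}
Let $\psi$ be given by Lemma~\ref{lem:loo} for an envelope of order $k$, and let $z_1,\dots,z_{2m}$ be drawn independently from a realizable $P$. Let $g$ be the plurality vote of the functions $g_t:=\psi(\{z_1,\dots,z_{t-1}\},\cdot)$, $m<t\le2m$. Then with probability at least $1-\delta$
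$$
\err_P(g)\le\frac{8k+8\ln(1/\delta)}{m}.
$$
\end{lemma}
\begin{proof}
Let $\xi_t$ indicate that $g_t$ errs on $z_t$. Condition on the multiset of $z_1,\dots,z_t$ and on the sequence $z_{t+1},\dots,z_{2m}$. This determines $\xi_s$ for $s>t$, and $z_t$ is a uniformly chosen element of the multiset. A repeated example is predicted correctly, so by Lemma~\ref{lem:loo} the conditional mean of $\xi_t$ is at most $2k/m$. Applying (\ref{eq:mgf}) for $t=m+1,\dots,2m$ in turn gives $\E\,2^{\sum\xi_t}\le e^{2k}$.

Given $z_1,\dots,z_{t-1}$, the mean of $\xi_t$ is $r_t=\err_P(g_t)$. By (\ref{eq:cs}) and Markov's inequality, $\sum r_t\le4k+4\ln(1/\delta)$ with probability at least $1-\delta$. Wherever $g$ errs, at least half of the $g_t$ err. Hence $\err_P(g)\le\frac2m\sum r_t$.
\qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{th:main}.}
If $d_e(\C)=d<\infty$, apply Lemmas \ref{lem:loo} and~\ref{lem:pac} to an enumerable envelope of order $d+1$. If $d_c(\C)=d<\infty$, apply them to the decidable envelope of order $d+2$ from Lemma~\ref{lem:wit}; the predictor is then total. This proves sufficiency and the upper bounds.

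Conversely, let $m:=N(\phi,\C,\epsilon,\delta)$ be finite. Let $d$ stand for $d_e(\C)$, or for $d_c(\C)$ when we consider total predictors. Lemmas \ref{lem:env} and~\ref{lem:wit} give
\begin{equation}\label{eq:low}
d\le1024\,\epsilon m+4,
\end{equation}
which proves necessity.

Suppose next that $(1-2\epsilon)^m>\delta$. Take a realizable pattern $\{(x_0,y_0),(x_1,y_1)\}$ with $x_0<x_1$, and give its examples probabilities $1-2\epsilon$ and $2\epsilon$. With probability greater than $\delta$ the sample consists of $m$ copies of $(x_0,y_0)$. On that sample $\phi$ must therefore predict $y_1$ at $x_1$. The set of all $2$-patterns on which $\phi$ behaves in this way is enumerable, and decidable for total $\phi$. It includes no pseudo-cube, since $y_1$ is determined by $x_0,y_0,x_1$. Hence $d\le1$.

So for $d\ge2$ we have $e^{-4\epsilon m}\le(1-2\epsilon)^m\le\delta$, that is, $m\ge\ln(1/\delta)/(4\epsilon)$. Together with (\ref{eq:low}) and $\ln(1/\delta)\ge2$ this gives the lower bound.
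\qed

\medskip
\noindent\emph{Proof of Corollary~\ref{cor:univ}.}
Suppose we have $3m$ examples. For each $k\le m$, build the function $g^{(k)}$ of Lemma~\ref{lem:pac} from the first $2m$ of them, taking for $F$ the set of realizable $k$-patterns. The construction halts on realizable samples whether or not $F$ is an envelope. Let $Z_k$ be the number of errors of $g^{(k)}$ on the last $m$ examples. Output $g^{(j)}$, where $j$ minimises $k+Z_k$ over $k$.

Put $r_k:=\err_P(g^{(k)})$ and $l:=d(\C)+1$, and assume $m\ge l$. Conditionally on the first $2m$ examples, (\ref{eq:mgf}) gives
$$
\E\sum_k2^{-k-Z_k}e^{mr_k/2}\le1,\qquad \E\,2^{Z_l}\le e^{mr_l}.
$$
Hence with probability at least $1-2\delta$
$$
\frac{mr_j}2\le(j+Z_j)\ln2+\ln\frac1\delta\le(l+Z_l)\ln2+\ln\frac1\delta\le l+mr_l+2\ln\frac1\delta .
$$
The realizable $l$-patterns form an envelope, so Lemma~\ref{lem:pac} bounds $r_l$. It remains to replace $\delta$ by $\delta/3$.
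\qed

\medskip
\noindent\emph{Proof of Theorem~\ref{th:agn}.}
Since $N\le N^a$, necessity and the term $\Omega(d/\epsilon)$ follow from Theorem~\ref{th:main}.

For the term $\Omega(\nu/\epsilon^2)$ we make the usual two-point argument effective. Let $m:=N^a(\phi,\C,\epsilon,\delta)$ be finite, and take a cube of dimension $n:=\lfloor512\epsilon^2m\rfloor+1$. For a member $V$, let $P_V$ choose an object $x$ of the domain uniformly. It gives $x$ the label $V(x)$ with probability $1/2+4\epsilon$, and the other label of the cube otherwise. Let $q(V)$ be the expected fraction of the domain on which $\phi_S$ differs from $V$ when $S\sim P_V^m$. This rational number can be computed.

If $V$ is realizable, the excess error is at least $8\epsilon$ times that fraction, so $q(V)\le1/8+\delta\le1/4$. On the other hand, let $V$ and $V'$ differ only at $x$. The Kullback--Leibler divergence of $P_V$ from $P_{V'}$ is at most $256\epsilon^2/n$. By Pinsker's inequality, the total variation distance between their $m$th powers is at most $\sqrt{128\epsilon^2m/n}<1/2$. Hence
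$$
P_V^m\{\phi_S(x)\ne V(x)\}+P_{V'}^m\{\phi_S(x)\ne V'(x)\}>1/2 .
$$
Averaging over $V$ and $x$ shows that some member has $q(V)>1/4$. Returning the first such member is a witness, so $\nu\le512\epsilon^2m$.

For the upper bound we follow the three steps of Cohen et al.~\cite{cohen}, with envelopes in place of the class and with a deterministic second step. Split the sample into three parts $S_1,S_2,S_3$ of equal size. We denote this size by $m$ and assume $m\ge2$, which affects only the constant in~(\ref{eq:agn}). For the analysis fix $h\in\C$ whose error is within $1/m$ of the infimum.

We first recall the boosting argument of \cite{dmy}. Let $F$ be a decidable set of $k$-patterns that includes no pseudo-cube, and let $\psi$ be the total function of Lemma~\ref{lem:loo}. Put $b:=\lceil8\ln m\rceil+1$ and $\kappa(k):=8kb$. An \emph{$F$-vote} on a sample $S$ of size $m$ is the plurality vote of $b$ functions $\psi(U,\cdot)$, where each $U$ is formed from $8k$ terms of $S$, repetitions allowed. Votes are indexed by the $m^{\kappa(k)}$ tuples of positions in $S$.

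\emph{Every admissible set $V$ of terms of $S$ is labelled correctly by some $F$-vote.} To see this for nonempty $V$, draw $8k+1$ examples from any distribution on $V$. By Lemma~\ref{lem:loo} and symmetry, $\psi$ trained on the first $8k$ errs on the last with probability less than $1/4$. By the minimax theorem there is a distribution over the sets $U$ under which each example of $V$ is mislabelled with probability at most $1/4$. By Hoeffding's inequality, the vote of $b$ independent such sets errs on a given example with probability at most $e^{-b/8}<1/m$. A union bound proves the claim.

\emph{Step 1: a finite family.} Let $\G$ be the indexed family of votes on $S_1$ for the envelope of Lemma~\ref{lem:wit}, and put $\kappa:=\kappa(d+2)$. We may assume $\kappa\le m/2$, since otherwise (\ref{eq:agn}) is trivial. Let $f\in\G$ be the first vote that is correct on all terms of $S_1$ on which $h$ is correct. The vote with a given index is independent of at least $m/2$ terms of $S_1$. A union bound over the indices shows that with probability at least $1-\delta$
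$$
P\{h(x)=y\ne f(x)\}\le\alpha:=\frac{2\kappa\ln m+2\ln(1/\delta)}{m}.
$$

\emph{Step 2: few labels for each object.} Condition on $S_1$, and process the terms $z_1,\dots,z_m$ of $S_2$ in order. Every vote in $\G$ starts with weight $1$. Before round $t$, let $a_t(x,y)$ be the share of the total weight held by the votes that give $x$ the label $y$, and let
$$
M_t:=\Big\{z\in\N^2:\sum_{s<t}a_s(z)\ge1\Big\}.
$$
If $z_t\notin M_t$, double the weight of every vote that is correct on $z_t$. Put $M:=M_{m+1}$. Since $\sum_ya_s(x,y)=1$, the set $M$ allows at most $m$ labels for each object, and their list can be computed.

Round $t$ multiplies the total weight by $1+\zeta_t$, where $\zeta_t:=a_t(z_t)\,1[z_t\notin M_t]$. For every $z$ we have $\sum_ta_t(z)\,1[z\notin M_t]\le2$, by the definition of $M_t$. Integrating over $z$, we see that the conditional means $\mu_t$ of the $\zeta_t$ always sum to at most $2$. As $\E\prod_t(1+\zeta_t)e^{-\mu_t}\le1$, the expected total weight at the end is at most $e^2m^\kappa$.

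Let $\xi_t$ indicate that the weight of $f$ is doubled in round $t$. Then $\E\,2^{\sum\xi_t}\le e^2m^\kappa$. Since $M_t\subseteq M$, the conditional mean of $\xi_t$ is at least
$$
\beta:=P\{(x,y)\notin M:f(x)=y\}.
$$
By (\ref{eq:cs}), with probability at least $1-\delta$ we have $\beta\le(4+2\kappa\ln m+4\ln(1/\delta))/m$. The set $A:=\{(x,y)\in M:h(x)=y\}$ satisfies, on the event of Step~1,
\begin{equation}\label{eq:menu}
P(A)\ge1-\err_P(h)-\alpha-\beta .
\end{equation}

\emph{Step 3: a second envelope.} Let $k'$ be the least positive integer with $2^{k'}>(k'm^2)^\nu$. As $\nu\le d\le m$, we have $k'=O((\nu+1)\ln m)$. Let $F'$ consist of the $k'$-patterns $V\subseteq M$ such that the Natarajan witness returns no subset of $V$ on any cube of dimension $\nu+1$ whose members are subsets of $M$. Only finitely many cubes are relevant to a given $V$, so $F'$ is decidable, uniformly in $S_1$ and $S_2$.

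The members of $F'$ with a given domain use at most $m$ labels at each object, and no cube of dimension $\nu+1$ consists of their subsets. By Natarajan's lemma (\cite{ssbd}, Lemma~29.4), a set of $k'$-patterns with a common domain and these two properties has at most $(k'm^2)^\nu$ members. This is less than $2^{k'}$, so $F'$ includes no pseudo-cube.

The predictor outputs the $F'$-vote $g$ on $S_3$ that makes the fewest errors on $S_3$. All three steps halt on every sample. Every finite subset of $A$ is admissible for $F'$, so $g$ is correct on at least as many terms of $S_3$ as lie in $A$. Condition on $S_1,S_2$, and put
$$
\kappa':=\kappa(k'),\qquad\gamma:=\sqrt{\frac{\kappa'\ln m+\ln(1/\delta)}{2m}}.
$$
Apply Hoeffding's inequality to $A$, and to each vote on the terms that do not occur in its index. With probability at least $1-2\delta$, the frequency of $A$ in $S_3$ is at least $P(A)-\gamma$, and for every vote the frequency of correct answers exceeds their probability by at most $\gamma+\kappa'/m$. With (\ref{eq:menu}) this gives
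$$
\err_P(g)\le\err_P(h)+\alpha+\beta+2\gamma+\kappa'/m .
$$
Here $\kappa=O((d+1)\ln m)$ and $\kappa'=O((\nu+1)\ln^2m)$. The terms $\kappa'/m$ and $\ln(1/\delta)/m$ are at most their square roots unless (\ref{eq:agn}) is trivial. Replacing $\delta$ by $\delta/4$ yields~(\ref{eq:agn}).
\qed

\section{On tightness of the conditions}\label{sec:tight}
We now examine whether simpler conditions could replace those of Section~\ref{sec:main}.

For finite label sets the computable Natarajan dimension is enough~\cite{glu}. One might hope that it remains enough for classes already known to be statistically learnable. It does not.

\begin{proposition}\label{pr:sep}
For every $d\in\{1,2,\dots,\infty\}$ there is an enumerable class $\C$ with $d(\C)\le1$, $\nu_c(\C)\le1$ and $d_c(\C)=d$.
\end{proposition}
\begin{proof}
Brukhim et al.~\cite{bcdmy} proved that for every $k$ there is a pseudo-cube of dimension $k$ such that no cube of dimension $2$ consists of subsets of its members. One can be found by search, and we may take its labels to be positive. Split $\N$ computably into blocks $Z_{e,k}$ of size $k$, for $e\in\N$ and $k\ge1$. Let $B_{e,k}$ be a copy of this pseudo-cube on $Z_{e,k}$.

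Let $\G$ consist of the members of all $B_{e,k}$ with $k\le d$, extended by zeros. Let $\C\subseteq\G$ contain the extension of $V\in B_{e,k}$ exactly when the $e$th program returns $V$ on input $B_{e,k}$. Then $\C$ is enumerable, and realizability in $\G$ is decidable.

Every pseudo-cube has a member without zero labels, as one sees by slicing at one object after another. So a pseudo-cube whose members are realizable in $\G$ has its domain within one block of size at most $d$. On two objects of one block, $\C$ realizes at most two patterns. Hence $d(\C)\le1$.

On such a pair, the two labels given by a function in $\G$ are both zero or both positive. A cube of dimension $2$ realizable in $\G$ would therefore have only positive labels, which the choice of $B_{e,k}$ excludes. Searching for a member that is not realizable in $\G$ thus witnesses $\nu_c(\C)\le1$, and also $d_c(\C)\le d$ when $d$ is finite.

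Finally, the $e$th program is not a witness for pseudo-cubes of dimension $k\le d$, because any member that it returns on $B_{e,k}$ is realizable in $\C$. So $d_c(\C)\ge d$.
\qed
\end{proof}

For $d=\infty$, this class is learned by the algorithm of Corollary~\ref{cor:univ} from $O(\ln(1/\delta)/\epsilon)$ examples, and by no total computable predictor. It also shows the kind of growth found in~\cite{ryabko}. Let $\phi$ be total. Let $e$ be a program that, on a pseudo-cube of dimension $64m+1$, returns its first member outside $F(\phi,m,1/16)$. For the resulting target in $\C$ on the block $Z_{e,64m+1}$, and the distribution used in Lemma~\ref{lem:env}, the error of $\phi$ after $m$ examples exceeds $1/16$ with probability above $1/4$. Now take $m=T(l)$ for any positive total recursive $T$. The target then has a program of length $O(\log l)$, with a constant depending on $\phi$ and $T$.

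The next example shows that the order $d+2$ in Lemma~\ref{lem:wit} cannot in general be lowered. It also shows why the possible labels of a test object cannot simply be computed from a witness.

\begin{proposition}
There is a function $h$ with $d_c(\{h\})=0$ and $d_e(\{h\})=1$, such that no algorithm finds from $x$ a finite list containing $h(x)$.
\end{proposition}
\begin{proof}
Let $h(x)\ge1$ be the running time of the $x$th program on the empty input, and let $h(x)=0$ if it does not halt. Of two different labels at least one is positive, and we can check whether that one equals $h(x)$. In either case we learn of a wrong label, so $d_c(\{h\})=0$. By Lemma~\ref{lem:wit}, $d_e(\{h\})\le1$.

A computable finite list containing $h(x)$ would decide the halting problem. The only envelope of order $1$ is the graph of $h$, which is not enumerable because $h$ is not recursive.
\qed
\end{proof}

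Enumerability cannot be relaxed to computability in the limit, even for a class consisting of one function.

\begin{proposition}
There is a function $h$, computable with an oracle for the halting problem, such that $d_e(\{h\})=\infty$.
\end{proposition}
\begin{proof}
On the block $Z_{e,k}$, let $h$ be the first pattern with labels in $\{0,1\}$ that is missing from the $e$th enumerable set of patterns. If none is missing, let $h$ be zero there. The $e$th set then either includes a cube of dimension $k$ or misses a realizable $k$-pattern, so it is not an envelope of order $k$.
\qed
\end{proof}

Finally, an envelope need not be the set of realizable patterns of any class. Nothing essential changes if we insist that it is, so the first part of Theorem~\ref{th:main} can be stated without envelopes. The proof uses padding by zeros, as in~\cite{dkrs}.

\begin{proposition}
A class $\C$ is learned by some computable predictor if and only if there is an enumerable class $\G$ of finite DS dimension that realizes every pattern realizable in $\C$. One can take $d(\G)\le d_e(\C)+1$.
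\end{proposition}
\begin{proof}
Given such a $\G$, the $(d(\G)+1)$-patterns realizable in it form an enumerable envelope of $\C$, and Theorem~\ref{th:main} applies.

Conversely, let $F$ be an enumerable envelope of order $k=d_e(\C)+1$. Let $\G$ consist of the admissible patterns whose domain is an initial segment of $\N$, extended by zeros. This class is enumerable and realizes every pattern that $\C$ realizes. Suppose that all members of some pseudo-cube of dimension $k+1$ are realizable in $\G$. Slice it at a positive label of its largest object. Every member of the slice is a subset of an admissible pattern, and so belongs to $F$. This is impossible for an envelope, and hence $d(\G)\le k$.
\qed
\end{proof}

\end{document}
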